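# Bandit-Based Rate Adaptation over Hidden Markov Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A transmitter serves $n$ queues over a fading channel driven by a hidden finite-state Markov chain. In each slot it picks a queue and a rate in $[0,1]$, and it observes only an ACK or a NACK. Acknowledgments predict future capacities, so the capacity region is that of a partially observed control problem, and it can be much larger than the region supported by fixed rates. We give one policy that stabilizes the whole interior of this region without knowing the channel law, the number of hidden states, the arrival rates, or the slack $\varepsilon$. For every mixing channel with bounded capacity densities, its expected backlog is at all times at most a channel-dependent constant plus $\mathrm{polylog}(1/\varepsilon)/\varepsilon^2$. This is optimal up to the logarithmic factor, already for one queue and a memoryless channel. The policy learns the channel one dyadic rate increment at a time, in such a way that errors in tracking the hidden state are always multiplied by a second small quantity. We also show that, unlike in the memoryless case, no finite uniform bound exists when capacities may have atoms.

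## I. Introduction

A transmitter that sees only acknowledgments must learn its channel while data accumulate. Wijewardena, Asgari and Neely [1] studied the resulting backlog for one queue, a continuum of rates, and i.i.d. capacities. They proved a lower bound $\Omega(1/\varepsilon^2)$ and nearly matched it when the slack $\varepsilon$ is known. For unknown $\varepsilon$ they obtained $\tilde O(1/\varepsilon^3)$, conjectured $\tilde O(1/\varepsilon^2)$, and asked about several queues.

Fading channels have memory, and memory changes the target. Suppose the capacity switches slowly between values near $1/2$ and near $1$, spending equal time at each. A fixed rate delivers about $1/2$ at best, whereas a transmitter that tracks the state delivers about $3/4$. Each rate now both carries data and measures the channel. Recent work on queues with unknown Markov channels competes with state-oblivious policies and leaves predictive benchmarks open [2]. We use the strongest benchmark: all causal policies that know the channel law.

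The obstacle is as follows. Learning $1/\varepsilon$ rates to accuracy $\varepsilon$ takes $1/\varepsilon^3$ observations. Dedicated experiments lose a constant amount of service per observation, which suggests a backlog of $1/\varepsilon^3$. To do better, almost all observations must be collected during nearly optimal service. But then each ACK is interpreted through a belief about the hidden state, and that belief depends on other poorly known rates.

We write the effect of a rate as a sum of dyadic increments. An increment of width $s$ is measured in a short window in which all rates are rounded to mesh $s$, at a cost of about $s$. A cheap pilot experiment determines the channel on that mesh to accuracy $\varepsilon/\sqrt s$. The resulting belief error is harmless, because it multiplies an increment of size $s$.

**Contributions:**

1. We give a policy for $n$ queues and an unknown hidden Markov channel with expected backlog $K+\tilde O(1/\varepsilon^2)$ in every slot, where $\varepsilon$ is the slack to the full feedback capacity region (Theorem 1). The channel enters only through the additive constant $K$. The hidden states need not be identifiable.
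2. The same method has throughput regret $\tilde O(H^{2/3})$ over $H$ slots against the best causal policy (Corollary 1.1).
3. The exponent $2$ is optimal (Theorem 2). If capacities may have atoms, no uniform bound exists even for three states and fixed slack (Theorem 3).

The policy is not claimed to be computationally efficient, and we do not optimize the power of the logarithm.

### A. Related Work

Queueing bandits with finitely many actions and i.i.d. service have backlog $\tilde O(1/\varepsilon)$ [3]. Threshold feedback on a continuum goes back to posted pricing, where the i.i.d. regret has order $H^{2/3}$ up to logarithms [4]. Scheduling from acknowledgments over Markov channels is studied with known dynamics in [5], and with unknown dynamics but without queues in [6].

| Work | Channel | Actions | Benchmark | Backlog |
|---|---|---|---|---|
| **This paper** | hidden Markov | continuum | all causal policies | $K+\tilde O(1/\varepsilon^2)$ |
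| [1], unknown $\varepsilon$ | i.i.d. | continuum | all causal policies | $\tilde O(1/\varepsilon^3)$ |
| [1], known $\varepsilon$ | i.i.d. | continuum | all causal policies | $\tilde O(1/\varepsilon^2)$ |
| [2], utility maximization | Markov | finite | state-oblivious policies | $O(\sqrt H)$ |
| [3] | i.i.d. | finite | all causal policies | $\tilde O(1/\varepsilon)$ |

The closest learning model is the regime switching bandit [7], with regret $\tilde O(H^{2/3})$ for *finitely* many arms under rank conditions. Optimistic methods for partially observed models [8] also have bounds that grow polynomially with the number of actions. Applying these results to a grid does not give the exponent proved here.

We borrow several tools: observable representations of hidden Markov models [9], [10], linear confidence sets [11], MaxWeight [12], filter forgetting [13], and the convexity argument for average-reward optimality equations [14]. The allocation of samples across meshes resembles multilevel Monte Carlo [15].

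### B. Notation

We write $[1:n]=\{1,\dots,n\}$, and $[\cdot]_+$ is the entrywise positive part. Norms are Euclidean unless marked, and $\|x\|_V^2=x^\top Vx$. An integer $G\ge2$ will measure the complexity of a channel. We write $X\lesssim Y$ if $X\le G^cY$ for an absolute constant $c$, and $X=O_G(Y)$ if $|X|\lesssim Y$. The value of $c$ may change from line to line.

## II. System Model

A stationary Markov chain $Z(t)$ on a finite set is hidden from the transmitter. Given the chain, the capacity vectors $C(t)\in[0,\infty)^n$ are independent over time, and the law of $C(t)$ depends only on $Z(t)$. Let
$$f_z(i,v)=\mathbb P\{C_i(t)\ge v\mid Z(t)=z\}.$$
In slot $t$ the transmitter takes an *action* $(i,v)\in[1:n]\times[0,1]$ and observes $B(t)=\mathbb 1\{v\le C_i(t)\}$. The service vector $S(t)$ has $i$-th entry $vB(t)$ and is zero elsewhere. Arrivals $A(t)\in[0,1]^n$ are i.i.d. with mean $\lambda$ and independent of the channel. As in [1], transmission from an empty queue is allowed, and
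$$Q(1)=0,\qquad Q(t+1)=[Q(t)+A(t)-S(t)]_+ .$$

A *symbol* is a pair $(a,o)$ of an action and an outcome $o\in\{0,1\}$. A *word* is a finite string of symbols. For a channel $m$, let $m(x)$ be the probability of the outcomes in $x$ when its actions are taken in consecutive slots. Let $m_b(x)$ be the same probability when the first state has law $b$. Put $m(y\mid x)=m(xy)/m(x)$, or $m(y\mid x)=m(y)$ if $m(x)=0$. The true channel is $p$.

For $w\ge0$, define
$$\mu(w)=\limsup_{H\to\infty}\frac1H\sup\ \mathbb E\sum_{t=1}^H\langle w,S(t)\rangle ,$$
where the supremum is over causal policies that know $p$. The *capacity region* is
$$\Lambda=\{\lambda\ge0:\ \langle w,\lambda\rangle\le\mu(w)\text{ for all }w\ge0\}.$$
Outside $\Lambda$, the expected backlog grows linearly under every policy. We assume the following.

**A1** There are an integer $r$ and $\alpha>0$ with this property. Given the state in some slot, and any possible word observed in the $r$ slots starting there, every state has conditional probability at least $\alpha$ in the next slot.

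**A2** Each $f_z(i,\cdot)$ is Lipschitz on $[0,1]$.

**A3** $\lambda+\varepsilon\mathbf 1\in\Lambda$ for some $\varepsilon>0$.

Assumption A1 holds with $r=1$ if the transition matrix $P$ is positive. It also holds if $P^r$ is positive and the probabilities of each symbol in different states are within a common factor $\kappa$, with $\alpha=\kappa^{-r}\min P^r$.

Fix an enumeration of the words with dyadic rates in which the $l$-th word has length less than $l$. The first is the empty word $\emptyset$. Let $\mathcal W_G$ consist of the first $G$ words.

**Definition 1.** A channel $m$ is *$G$-regular* if $n\le G$, A1 holds with $r=G$ and $\alpha=1/G$, A2 holds with constant $G$, and some matrix $\Theta^m$ with $\sum|\Theta^m(\tau,h)|\le G$ satisfies
$$m(xy)=\sum_{\tau,h\in\mathcal W_G}m(x\tau)\,\Theta^m(\tau,h)\,m(hy)\quad\text{for all words }x,y.\tag{1}$$

Regularity persists as $G$ increases. It is not an additional assumption.

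**Lemma 1.** *Every channel satisfying A1 and A2 is $G$-regular for some $G$.*

*Proof.* The infinite matrix $(m(xy))_{x,y}$ factors through the hidden state, so it has finite rank $d$. Choose a nonsingular $d\times d$ submatrix $(m(h\tau))_{h,\tau}$. By A2 its entries are continuous in the rates, so its words can be taken dyadic. Bordering it by any row $x$ and column $y$ gives a singular matrix. The vanishing of the Schur complement is (1), with $\Theta^m$ the inverse of the submatrix, extended by zeros. Now take $G$ large. ∎

A *tree* of depth $L$ is a deterministic rule that chooses each of $L$ actions from the earlier outcomes. We identify it with its $2^L$ words. A *test* $g$ is a tree with a payoff $g(y)$ on each word, and we put $m(xg)=\sum_y m(xy)g(y)$. A word is a test with an indicator payoff. By linearity, (1) holds with a test in place of $y$.

The *belief* after a word is the conditional law of the next state. Let $\mathcal B_m$ be the set of beliefs after words of positive probability. Write $b^{a,o}$ for the update of $b$ by $(a,o)$, taken to be the stationary law if $m_b(a,o)=0$.

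**Lemma 2.** *Let $m$ be $G$-regular.*

1. *Every $b\in\mathcal B_m$ has entries at least $1/G$, and $m_b(x)\le Gm(x)$. Two beliefs in $\mathcal B_m$, updated by the same possible word of length $G^3$, end within $2e^{-G}$ in $\ell_1$.*
2. *Change the rates in step $l$ of a tree by at most $\sigma_l$. From any initial law, the joint law of the outcomes and the next state changes by at most $2G\sum_l\sigma_l$ in $\ell_1$.*
3. *For $w\in[0,1]^n$, let $\mu_m(w)$ be the value of $\mu(w)$ for channel $m$. There is $J:\mathcal B_m\to[-G^2,0]$ with*
$$\mu_m(w)+J(b)=\max_{a=(i,v)}\sum_o m_b(a,o)\big[w_ivo+J(b^{a,o})\big].\tag{2}$$

*Proof.* See Appendix A. ∎

**Organization.** Section III gives the policy and its analysis. Section IV contains the converse results.

## III. Unknown Channel and Unknown $\varepsilon$

The policy is built from *trials*, each of which learns from scratch. A trial has integer parameters $j\ge1$ and $G\ge\max\{2,j,n\}$. Set
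$$\eta=2^{-j},\qquad L=G^3,\qquad\mathcal W=\mathcal W_G,\qquad\delta_k=\eta\,2^{k/2}\quad(0\le k\le j).$$
*Grid $k$* consists of the actions whose rate is a multiple of $2^{-k}$. Let $a^{(k)}$ be the action $a$ with its rate rounded down to grid $k$. For a test $g$, let $g^{(k)}$ be obtained by rounding every action and keeping the payoff of each outcome string.

**Pilot.** The pilot words of level $k$ are $h(a,o)\tau$, where $h,\tau\in\mathcal W$ and $a$ is on grid $k$. Level $0$ also includes the words $h\tau$. For each pilot word of level $k$, repeat the following $\lceil G/\delta_k^2\rceil$ times: use rate $0$ for $L$ slots, take the actions of the word, and record whether its outcomes occur. There are $\lesssim2^k$ such words, so the pilot lasts $\lesssim\eta^{-2}$ slots.

Let $\mathcal C$ be the set of $G$-regular channels that match every recorded frequency of level $k$ to within $2\delta_k$, for all $k$. Fix $m_0\in\mathcal C$ and put $\Theta=\Theta^{m_0}$. For $m\in\mathcal C$, define the following vectors and matrices indexed by $\mathcal W$:
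$$\phi^m(x)=(m(\tau\mid x))_\tau,\qquad\psi^m(g)=(m(hg))_h,\qquad M^m_y=(m(hy\tau))_{h,\tau}.$$
The parameter of an action, and its dyadic increments, are
$$\theta^m(a)=\big(\Theta M^m_{(a,o)}\Theta\big)_{o=0,1}\in\mathbb R^{2G^2},\qquad\Delta^m_k(a)=\theta^m(a^{(k)})-\theta^m(a^{(k-1)}).$$
They pair with features through $\langle\phi\otimes(\psi_o)_o,\theta^m(a)\rangle=\sum_o\phi^\top\Theta M^m_{(a,o)}\Theta\psi_o$. The uncertainty about the belief after a word $u$ is measured by
$$\omega(u)=\sup_{m,m'\in\mathcal C}\|\phi^m(u)-\phi^{m'}(u)\|_\infty .$$

**Rounds.** The pilot is followed by $\eta^{-2}$ rounds of $\eta^{-1}$ slots. A round has a weight $w\in[0,1]^n$ and a candidate $q\in\mathcal C$. Let $J$ solve (2) for $q$ and $w$.

The transmitter keeps an internal belief $\beta(t)\in\mathcal B_q$, initially stationary. Its *nominal action* $a(t)=(i,v)$ is a fixed maximizer in (2) at $\beta(t)$. It updates $\beta(t+1)=\beta(t)^{a(t),B(t)}$, even when the rate actually transmitted was rounded. The *residual* is
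$$e(t)=w_ivB(t)+J(\beta(t+1))-J(\beta(t))-\mu_q(w).$$
Let $g_\beta$ be the test that runs this rule from $\beta$ for $L$ slots and pays the sum of the residuals. If $a$ is the nominal action at $\beta$, let $g_{\beta,o}$ be $g_{\beta^{a,o}}$ with its payoff increased by the residual of outcome $o$ at $\beta$. All these payoffs are $O_G(1)$.

**Probes.** After $q$ is chosen, each slot of the round independently receives mark $k\in[1:j]$ with probability
$$\rho_k=2^k\eta/(8L),$$
and is otherwise unmarked. A mark $k$ in slot $t-L$ opens the window $[t-L,t+L]$. A new mark, or the end of the round, cuts the window short.

Inside the window, the transmitter rounds its nominal actions to grid $k$, except in slot $t$. There it draws a fair sign $\xi(t)$, and uses grid $k$ if $\xi(t)=1$ and grid $k-1$ otherwise. Outside windows it uses the nominal action.

A window that is not cut short is a *probe of level $k$ at $t$*. Let $u$ be the word actually transmitted in its first $L$ slots. If $\omega(u)\le\eta2^k$, the transmitter stores the pair
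$$\hat X=\phi^q(u)\otimes\big(\psi^q(g^{(k)}_{\beta(t),o})\big)_o,\qquad Y=2\xi(t)\sum_{l=0}^Le(t+l)$$
in the *cell* $(k,a(t)^{(k)})$.

A channel $m\in\mathcal C$ is *plausible* if every cell $(k,a)$ satisfies
$$\Big\|\sum\hat X\big(Y-\langle\hat X,\Delta^m_k(a)\rangle\big)\Big\|_{V^{-1}}\le G^{c_1}(1+\eta\sqrt N).\tag{3}$$
Here the sum is over the $N$ pairs in the cell, and $V=I+\sum\hat X\hat X^\top$. The absolute constants $c_1$ and $c_2$ are fixed in the analysis.

> **Algorithm 1: Trial $(j,G)$**
> 1. Run the pilot and empty all cells.
> 2. At the start of each round, set $w=Q/\|Q\|$, with $w=0$ if $Q=0$.
> 3. Choose a plausible $q$ whose value $\mu_q(w)$ is within $\eta$ of the supremum over plausible channels. Run the round with probes. If no channel is plausible, use rate $0$.

> **Algorithm 2: Rate adaptation (integer parameter $G_0\ge n$)**
>
> Put $G_j=G_0+j$ and $U_j=G_j^{c_2}4^j$. Start with $j=1$ and repeat the following *phase of level $j$*.
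> 1. Run Trial $(j,G_j)$. Abort it if $\|Q\|$ exceeds its value at the start of the trial by more than $4U_j$. The trial *succeeds* if it is completed with $\|Q\|\le3U_j$.
> 2. Repeat until a trial succeeds or $j^2$ trials have failed. In the first case set $j\leftarrow\max\{j-1,1\}$. In the second, the phase *fails* and $j\leftarrow j+1$.

All choices follow a fixed rule. To avoid measurability questions, one may round $w$ down to multiples of $\eta$. This costs $\eta$ per slot and leaves finitely many possible observation sequences in a trial.

### A. Performance Bounds of the Algorithm

**Theorem 1.** *There is an absolute constant $c$ such that the following holds. If the channel is $G^*$-regular and A3 holds, then Algorithm 2 satisfies, for every $t$,*
$$\mathbb E\|Q(t)\|_1\le\frac{\big(G_0+\log_2(2/\varepsilon)\big)^c}{\varepsilon^2}+(G_0+G^*)^c\,4^{[G^*-G_0]_+}.$$

With $G_0=n$, the policy uses no knowledge of the channel, and by Lemma 1 the theorem covers every channel satisfying A1 and A2. With $G_0=G^*$, the dependence on the channel is polynomial in $G^*$.

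**Corollary 1.1.** *Let $n=1$, and run Trial $(j,j+1)$ for $j=1,2,\dots$ with $w=1$ and no aborts. Under A1 and A2 there is a constant $K$, depending only on the channel, such that for all $H$,*
$$H\mu(1)-\mathbb E\sum_{t=1}^HS(t)\le K+H^{2/3}\log_2^c(4H).$$

### B. Proof of Theorem 1

Define the *shortfall* of round $r$, with weight $w_r$, by
$$D_r=\sum_{t\in\text{round }r}\big(\mu(w_r)-\langle w_r,S(t)\rangle\big).$$
Both results follow from the next lemma, which we prove last.

**Lemma 3.** *Let $p$ be $G$-regular. Start Trial $(j,G)$ after any history and run it to completion, with weights $w_r\in[0,1]^n$ chosen from the past in any way. Then*
$$\mathbb E\max_{r\le r'}[D_r+\dots+D_{r'}]_+\lesssim4^j .$$

#### 1) Proof of Theorem 1 and Corollary 1.1

*One trial.* Suppose $G_j\ge G^*$, and consider a trial run without aborting. Put $\ell=2^j$ and
$$D'_r=D_r+\sum_{t\in\text{round }r}\langle w_r,A(t)-\lambda\rangle,\qquad D^*=\max_{r\le r'}[D'_r+\dots+D'_{r'}]_+ .$$
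Lemma 3 and Doob's inequality give $\mathbb ED^*\lesssim4^j$. Choose $c_2$ so that $U_j$ is at least $2\mathbb ED^*$, at least $n4^j$, and at least $\sqrt n$ times the length of the pilot. Then $\mathbb P\{D^*\le U_j\}\ge1/2$.

Let $Q$ and $Q'$ be the backlogs at the start and end of round $r$. Summing the one-slot bound for the squared norm gives
$$\|Q'\|^2\le\|Q\|^2+2\|Q\|\sum_t\langle w_r,A(t)-S(t)\rangle+n\ell^2 .$$
If $Q\ne0$, A3 gives $\mu(w_r)\ge\langle w_r,\lambda\rangle+\varepsilon$. By concavity of the square root,
$$\|Q\|\ge n\ell/\varepsilon\quad\Longrightarrow\quad\|Q'\|\le\|Q\|-\varepsilon\ell/2+D'_r.\tag{4}$$

Put $R_j=5j^3U_{j+1}$. Let $j^*$ be the least positive integer such that every $j\ge j^*$ satisfies $G_j\ge G^*$ and $\varepsilon8^j\ge2R_{j+1}$. For such $j$ we have $n\ell/\varepsilon\le U_j$.

Suppose $j\ge j^*$, the trial starts at norm $q_0\le R_{j+1}$, and $D^*\le U_j$. If rounds $1,\dots,r$ all start at norm at least $n\ell/\varepsilon$, then by (4) round $r$ ends at norm at most $q_0+2U_j-\varepsilon\ell r/2$. Otherwise, the last of them to start below $n\ell/\varepsilon$ ends at norm at most $2U_j$, and round $r$ ends at norm at most $3U_j$.

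Thus the norm never exceeds $q_0+4U_j$, and the final norm is at most $3U_j$. So the trial succeeds with conditional probability at least $1/2$.

*All phases.* Any trial, at any level, raises $\|Q\|$ by at most $5U_j$. Moreover,
$$R_j+5j^2U_j\le R_{j+1},\qquad3U_j\le R_{\max\{j-1,1\}}.$$
By induction, a phase of level $j$ starts with $\|Q\|\le R_j$ and has $\|Q\|\le R_{j+1}$ throughout. It lasts at most $T_j=j^2(U_j+8^j)$ slots. If $j\ge j^*$, it fails with conditional probability at most $2^{-j^2}$.

Suppose slot $t$ lies in a phase of level greater than $j^*$. Let $i$ be the level of the most recent failed phase of level at least $j^*$. The levels since that phase are $i+1,i,i-1,\dots$, because a level at most $j^*$ can exceed $j^*$ again only after another such failure. Hence $\|Q(t)\|\le R_{i+2}$, and the failed phase began within the preceding $(i+2)T_{i+1}$ slots. A union bound over its starting slot gives
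$$\mathbb E\|Q(t)\|\le R_{j^*+1}+\sum_{i\ge j^*}(i+2)T_{i+1}2^{-i^2}R_{i+2}.$$
The series is at most $(2G_0)^c$. Since $R_{j+1}\le G_j^c4^j$, the definition of $j^*$ gives
$$2^{j^*}\le\max\Big\{2^{1+[G^*-G_0]_+},\ \big(G_0+\log_2(2/\varepsilon)\big)^c/\varepsilon\Big\}.$$
Together with $\|Q\|_1\le\sqrt n\|Q\|$, this proves Theorem 1.

For the corollary, trials with $j+1<G^*$ occupy a bounded number of slots. By Lemma 3, any initial part of a later trial has expected shortfall at most $(j+1)^c4^j$, including its pilot and an incomplete round. Trial $j$ starts by slot $H$ only if $8^{j-1}\le H$. Summing over $j$ completes the proof. ∎

#### 2) Proof of Lemma 3

We first record what the pilot provides.

**Lemma 4.** $\mathbb P\{p\notin\mathcal C\}\lesssim\eta$.

*Proof.* Rate $0$ always produces an ACK, and updating by it preserves the stationary law. By Lemma 2-1, each repetition of a pilot word $x$ therefore has conditional success probability within $e^{-G}\le\delta_k$ of $p(x)$. By the Azuma–Hoeffding inequality, its frequency errs by more than $2\delta_k$ with probability at most $2e^{-2G}\le2\eta^2$. There are $\lesssim1/\eta$ pilot words. ∎

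From now on, condition on a pilot with $p\in\mathcal C$. Assumption A2 and the definition of $\mathcal C$ give the two bounds on which the proof rests:
$$\|\Delta_k^m(a)\|\lesssim2^{-k},\qquad\|\Delta^m_k(a)-\Delta^p_k(a)\|\lesssim\delta_k\qquad(m\in\mathcal C).\tag{5}$$

The single matrix $\Theta$ works approximately for all of $\mathcal C$.

**Lemma 5.** *For $m\in\mathcal C$, any word $x$, any action $a$, and tests $g,g_0,g_1$ with payoffs $O_G(1)$,*
$$m(g\mid x)=\phi^m(x)^\top\Theta\,\psi^m(g)+O_G(\eta),\tag{6}$$
$$\sum_om((a,o)g_o\mid x)=\big\langle\phi^m(x)\otimes(\psi^m(g_o))_o,\ \theta^m(a)\big\rangle+O_G(\eta).\tag{7}$$

*Proof.* Write $M=M^m_\emptyset$, $\phi=\phi^m(x)$ and $\psi=\psi^m(g)$. Identity (1) gives
$$\phi^\top=\phi^\top\Theta^mM,\qquad\psi=M\Theta^m\psi,\qquad M^{m_0}_\emptyset\Theta M^{m_0}_\emptyset=M^{m_0}_\emptyset .$$
The entries of $M$ and $M^{m_0}_\emptyset$ differ by at most $4\eta$, so $M\Theta M=M+O_G(\eta)$. Hence
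$$\phi^\top\Theta\psi=\phi^\top\Theta^m(M\Theta M)\Theta^m\psi=\phi^\top\Theta^m\psi+O_G(\eta),$$
which is (6). For (7), apply (6) to the test $(a,o)g_o$, and then to $g_o$ after each word $h(a,o)$. ∎

The pilot's accuracy also extends to long words on its grids.

**Lemma 6.** *For every tree $\mathcal T$ of depth $L$ on grid $k$, and every test $g$ on $\mathcal T$ with payoffs $O_G(1)$,*
$$\sup_{m\in\mathcal C}\|\psi^m(g)-\psi^p(g)\|\lesssim\delta_k,\qquad\sum_{u\in\mathcal T}p(u)\,\omega(u)\lesssim\delta_k .$$

*Proof.* See Appendix B. ∎

Let $\mathcal F_t$ contain everything observed before slot $t$, together with the candidate and all marks of the current round. It does not contain $\xi(t)$. Let $x_t$ be the word actually transmitted in slots $1,\dots,t-1$, and put $\phi(t)=\phi^p(x_t)$. Given $\mathcal F_t$, future words have probabilities $p(\cdot\mid x_t)$.

Let $\sigma(t)=2^{1-k}$ inside a window of level $k$, and $\sigma(t)=0$ outside windows. This bounds the rounding in slot $t$, and
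$$\mathbb E\sigma(t)\le(2L+1)\sum_k\rho_k2^{1-k}\lesssim\eta.\tag{8}$$
In a round with candidate $q$, define
$$\Psi(t)=\phi(t)^\top\Theta\,\psi^q(g_{\beta(t)}),\qquad X(t)=\phi(t)\otimes\big(\psi^q(g_{\beta(t),o})\big)_o .$$
Both are $O_G(1)$. In the last slot of a round, $\Psi(t+1)$ is computed as though the round continued.

**Lemma 7.** *In every round with a candidate,*
$$\mathbb E\{e(t)+\Psi(t+1)-\Psi(t)\mid\mathcal F_t\}=\sum_{k=1}^j\big\langle X(t),\Delta^p_k(a(t))-\Delta^q_k(a(t))\big\rangle+O_G(\eta+\sigma(t)).$$

*Proof.* Write $a=a(t)$, $\beta=\beta(t)$ and $\psi_o=\psi^q(g_{\beta,o})$. For $h\in\mathcal W$, consider
$$\sum_oq(h(a,o)g_{\beta,o})-q(hg_\beta).$$
This is $q(h)$ times the mean of the $(L+1)$-th residual, when channel $q$ starts from the belief after $h$ and the rule starts from $\beta$. After $L$ slots the two beliefs are within $2\eta$, by Lemma 2-1. By (2), the residual has mean zero under the rule's own belief. The difference is therefore $O_G(\eta)$.

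By (6), $q(h(a,o)g_{\beta,o})=(M^q_{(a,o)}\Theta\psi_o)_h+O_G(\eta)$. Multiplying by $\phi(t)^\top\Theta$ yields
$$\Psi(t)=\langle X(t),\theta^q(a)\rangle+O_G(\eta).\tag{9}$$

Next, suppose the action actually taken is $a'$ and the outcome is $o$. Then $\psi_o=\psi^q(g_{\beta(t+1)})+e(t)\psi^q(\emptyset)$. The pilot gives $\psi^q(\emptyset)=\psi^p(\emptyset)+O_G(\eta)$, so (6) gives $\phi(t+1)^\top\Theta\psi^q(\emptyset)=1+O_G(\eta)$. Thus
$$e(t)+\Psi(t+1)=\phi(t+1)^\top\Theta\psi_o+O_G(\eta).$$
Again by (6),
$$p((a',o)\mid x_t)\,\phi(t+1)^\top=\phi(t)^\top\Theta M^p_{(a',o)}+O_G(\eta).$$
Sum over $o$ and use A2 to replace $a'$ by $a$. This gives
$$\mathbb E\{e(t)+\Psi(t+1)\mid\mathcal F_t\}=\langle X(t),\theta^p(a)\rangle+O_G(\eta+\sigma(t)).\tag{10}$$

Finally, $\theta^m(a)=\theta^m(a^{(0)})+\sum_{k=1}^j\Delta^m_k(a)+O_G(\eta)$ by A2, and $\theta^p(a^{(0)})-\theta^q(a^{(0)})=O_G(\eta)$ by the pilot. Subtract (9) from (10). ∎

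Call a round *good* if $p$ is plausible at its start.

**Lemma 8.** *For a suitable absolute constant $c_1$, the probability that some round is not good is $\lesssim\eta$.*

*Proof.* Consider a pair stored by a probe of level $k$ at $t$. The decision to store it, its cell, and $\hat X$ are all $\mathcal F_t$-measurable. Averaging over $\xi(t)$ and applying (7) gives
$$\mathbb E\{Y\mid\mathcal F_t\}=\Big\langle\phi(t)\otimes\big(\psi^p(g^{(k)}_{\beta(t),o})\big)_o,\ \Delta_k^p(a(t))\Big\rangle+O_G(\eta).$$
Lemma 2-1 gives $\phi(t)=\phi^p(u)+O_G(\eta)$. With Lemma 6, the feature in this display is within $O_G(\eta+\omega(u)+\delta_k)=O_G(\eta2^k)$ of $\hat X$. The first bound in (5) now gives
$$\mathbb E\{Y\mid\mathcal F_t\}=\langle\hat X,\Delta^p_k(a(t))\rangle+O_G(\eta).$$
For any numbers $b_s$ we have $\|\sum_sb_s\hat X_s\|_{V^{-1}}^2\le\sum_sb_s^2$. The biases therefore contribute $O_G(\eta\sqrt N)$ to the left side of (3).

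For the noise we use [11, Theorem 1]. If the $\hat X_s$ are predictable and the $\zeta_s$ are conditionally centered and $R$-sub-Gaussian, then with probability at least $1-\gamma$, simultaneously for all $N$,
$$\Big\|\sum_{s\le N}\zeta_s\hat X_s\Big\|_{V^{-1}}^2\le2R^2\log\big(\sqrt{\det V}/\gamma\big).$$
Probes occupy disjoint windows, so this applies in each cell with $R\lesssim1$. Take $\gamma=\eta^2$. Since $N\le8^j$ and $j\le G$, the right side is $\lesssim1$. A union bound over the $\lesssim1/\eta$ cells finishes the proof. ∎

In good rounds, put
$$\Gamma_k(t)=\big|\langle X(t),\Delta^p_k(a(t))-\Delta^q_k(a(t))\rangle\big|,$$
and put $\Gamma_k(t)=0$ in other rounds. By (5), $\Gamma_k(t)\lesssim\delta_k$.

**Lemma 9.** *For each $k\in[1:j]$, we have $\mathbb E\sum_t\Gamma_k(t)\lesssim\eta^{-2}$.*

*Proof.* The first and last $L$ slots of the rounds contribute $\lesssim\eta^{-2}$ in total. Fix any other slot $t$, and let $E_t$ be the event of a probe of level $k$ at $t$. Since $\sum_{k'}\rho_{k'}\le1/(4L)$, we have $\mathbb P\{E_t\}\ge\rho_k/2$.

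*Step 1: probed slots are representative.* Let $\mathcal G$ contain everything known when $q$ is chosen, and the marks, signs and outcomes of slots before $t-L$. The marks and signs of slots $t-L,\dots,t+L$ are independent of $\mathcal G$ and of the channel. In particular, $E_t$ is independent of $\mathcal G$.

Condition on $\mathcal G$ and on these marks and signs. Slots $t-L,\dots,t-1$ then follow the tree of $g_{\beta(t-L)}$, with rates changed by at most $\sigma(\cdot)$. The outcomes in their word $y$ determine $\beta(t)=\beta_y$ and $a(t)=a_y$, regardless of the rounding. In a good round, the conditional mean of $\Gamma_k(t)$ is
$$\sum_y\Big|\Big\langle\big(p(y\tau\mid x_{t-L})\big)_\tau\otimes\big(\psi^q(g_{\beta_y,o})\big)_o,\ \Delta^p_k(a_y)-\Delta^q_k(a_y)\Big\rangle\Big| .$$
Let $\Phi$ be the same sum with unrounded rates, or $0$ if the round is not good. It is $\mathcal G$-measurable. By Lemma 2-2 and the second bound in (5), the two sums differ by $O_G\big(\delta_k\sum_{s=t-L}^{t-1}\sigma(s)\big)$.

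This error has mean $O_G(\eta)$ by (8). On $E_t$ it is $O_G(\delta_k2^{-k})=O_G(\eta)$. Since $\mathbb E\{\Phi\mid E_t\}=\mathbb E\Phi$,
$$\mathbb E\Gamma_k(t)\le\mathbb E\{\Gamma_k(t)\mid E_t\}+O_G(\eta).\tag{11}$$

*Step 2: stored features are accurate enough.* If a good round stores a pair of level $k$ at $t$, put
$$\hat\Gamma(t)=|\langle\hat X,\Delta^p_k(a(t))-\Delta_k^q(a(t))\rangle|.$$
Otherwise put $\hat\Gamma(t)=0$. On $E_t$, Lemma 2 gives $\|X(t)-\hat X\|\lesssim\eta+\omega(u)+2^{-k}$. The pair is discarded only when $\omega(u)/(\eta2^k)>1$. As $\eta2^k\le1$, it follows that on $E_t$
$$\Gamma_k(t)\le\hat\Gamma(t)+O_G\Big(\delta_k2^{-k}+\delta_k\frac{\omega(u)}{\eta2^k}\Big).$$
Lemmas 2-1 and 6 give $\mathbb E\{\omega(u)\mid\mathcal G,E_t\}\lesssim\delta_k$. Also $\delta_k^2/(\eta2^k)=\eta$. With (11), we obtain
$$\mathbb E\Gamma_k(t)\le\frac2{\rho_k}\,\mathbb E\hat\Gamma(t)+O_G(\eta).\tag{12}$$

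*Step 3: each cell is learned.* Fix a cell $(k,a)$ that holds $N$ pairs at the end of the trial. In a good round, both $p$ and $q$ satisfy (3). Subtracting the two sums in (3) and using (5) gives
$$\|\Delta^p_k(a)-\Delta^q_k(a)\|_V\lesssim1+\eta\sqrt N,$$
where $V$ is the matrix at the start of the round.

Let $V_s$ be the matrix after $s$ pairs. We use two facts from [11, Lemmas 11 and 12]:
$$\sum_{s\le N}\min\{1,\|\hat X_s\|^2_{V_{s-1}^{-1}}\}\le2\log\det V_N,\qquad\|x\|^2_{V^{-1}}\le\frac{\det V'}{\det V}\|x\|^2_{V'^{-1}}\quad(0\prec V\preceq V').$$
Recall that $\log\det V_N\lesssim1$ and $\|\hat X_s\|\lesssim1$. By Cauchy–Schwarz, the rounds in which the determinant does not double contribute $\lesssim(1+\eta\sqrt N)\sqrt N$ to $\sum_t\hat\Gamma(t)$. There are $\lesssim1$ other rounds, and each contributes $\lesssim\delta_k/\eta=2^{k/2}$.

Level $k$ has $\lesssim2^k$ cells, whose expected total number of pairs is at most $\rho_k\eta^{-3}\le2^k\eta^{-2}$. Cauchy–Schwarz and Jensen's inequality give
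$$\mathbb E\sum_t\hat\Gamma(t)\lesssim\sqrt{2^k\cdot2^k\eta^{-2}}+\eta\cdot2^k\eta^{-2}+2^{3k/2}\lesssim2^k/\eta .$$
Summing (12) over the at most $\eta^{-3}$ slots proves the lemma. ∎

We can now finish the proof of Lemma 3. In a good round, $\mu_q(w_r)\ge\mu(w_r)-\eta$. Telescoping $J$ and $\Psi$ gives
$$D_r\le O_G(1)+\sum_t\sigma(t)-\sum_t\big(e(t)+\Psi(t+1)-\Psi(t)\big),$$
with sums over the round.

Split each term of the last sum into its conditional mean and a martingale difference. By Lemmas 7 and 9 and by (8), the absolute conditional means in good rounds have expected total $\lesssim\eta^{-2}$. The martingale differences in good rounds are $O_G(1)$, so Doob's inequality bounds the expected maximum of their absolute partial sums by $O_G(\eta^{-3/2})$. The remaining terms have expected total $\lesssim\eta^{-2}$.

By Lemmas 4 and 8, the probability that $p\notin\mathcal C$ or that some round is not good is $\lesssim\eta$. On that event the shortfall is at most $\eta^{-3}$. Since $\eta^{-2}=4^j$, Lemma 3 follows. ∎

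## IV. Converse Results

### A. The Exponent Is Optimal

The hard channels of [1] have atoms, so they violate A2. A dithering argument transfers their lower bound to our class.

**Theorem 2.** *Let $n=1$ and $0<\varepsilon\le1/288$. For every policy there are a $9$-regular memoryless channel, arrivals satisfying A3, and a slot $t$ such that $\mathbb EQ(t)\ge1.5\times10^{-7}/\varepsilon^2$.*

*Proof.* Apply [1, Theorem 2] with slack $2\varepsilon$. It provides a family of i.i.d. channels with Bernoulli$(1/2)$ arrivals such that every policy has time-average expected backlog at least $6\times10^{-7}/(2\varepsilon)^2$, for some channel and horizon. Each channel satisfies $\max_vv\,\mathbb P\{C\ge v\}=1/2+2\varepsilon$. On $[0,1)$ its law consists of a density at most $144/71$ and one atom of mass at most $48\varepsilon/7$.

Simulate the given policy on such a channel as follows. When it requests rate $v$, transmit at $\min\{v+U,1\}$, with a fresh $U$ uniform on $[0,\varepsilon]$, and pass it the outcome. The policy then faces a memoryless channel with
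$$f(v)=\mathbb P\{C\ge\min\{v+U,1\}\}.$$
This function is Lipschitz with constant $144/71+48/7<9$, and (1) holds using only the empty word. Lowering the optimal rate by $\varepsilon$ shows that the slack is at least $\varepsilon$.

The real queue receives at least as much service as the simulated one in every slot. The lower bound for the real queue therefore holds for the simulated queue. ∎

### B. Atoms Prevent Any Uniform Bound

For memoryless channels, [1] needs no regularity at all. With memory, useful information can hide at arbitrarily fine rate scales.

**Theorem 3.** *Let $n=1$ and $A(t)=0.26$. There is a family of three-state channels, sharing one positive transition matrix and satisfying A3 with $\varepsilon=0.01$, with the following property. For every policy and every $H$, some channel in the family has $\mathbb EQ(H+1)\ge H/250$.*

*Proof.* For $0.25\le x<x'\le0.255$, give states $1,2,3$ the capacities $x,x',1$. From these states, the chain moves to state $3$ with probabilities $2/3$, $1/24$ and $1/4$, respectively. Otherwise it moves to state $1$ or $2$ in the ratio $1:2$. The stationary law is $(1/4,1/2,1/4)$.

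Consider the following rule on pairs of slots. Use rate $x'$ first. Then use rate $1$ after a NACK and rate $x$ after an ACK. Its mean service per slot is at least
$$\tfrac12\big(\tfrac34x+\tfrac14\cdot\tfrac23+\tfrac34x\big)\ge\tfrac{13}{48}>0.27,$$
so A3 holds.

The indicators $\mathbb 1\{Z(t)=3\}$ are i.i.d. with mean $1/4$, since $\frac13\cdot\frac23+\frac23\cdot\frac1{24}=\frac14$. Replacing $x'$ by $x$ thus gives a memoryless channel on which mean service is at most $0.255$ per slot. The two systems coincide until the policy uses a rate in $(x,x']$.

Choose $(x,x']$ uniformly from $1000\cdot2^H$ disjoint intervals. Once its internal randomness is fixed, the policy can use fewer than $2^H$ different rates in the first $H$ slots, over all outcome strings. So for some interval, the probability of using a rate in it is at most $0.001$. For that channel,
$$\mathbb EQ(H+1)\ge(0.26-0.255-0.001)H=H/250.\qquad∎$$

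## V. Conclusion

For mixing finite-state channels with bounded capacity densities, the backlog needed to operate within $\varepsilon$ of the feedback capacity region has order $1/\varepsilon^2$, up to logarithms. Hidden memory, several queues and unknown slack leave the exponent of the memoryless single-queue problem unchanged.

Three questions remain open here. The constant $G^*$ depends on the conditioning of (1), and we do not know whether the exponent $2$ holds uniformly without that dependence. Assumption A1 excludes sparse chains in which acknowledgments can rule out next states. Finally, our policy discards its data after each trial, so we do not recover the $O(1/\varepsilon)$ limiting average that [1] proves for memoryless channels.

## Appendix A: Proof of Lemma 2

*Part 1.* Prefixing a word by $G$ slots of rate $0$ does not change the belief after it. So A1 shows that all beliefs in $\mathcal B_m$, including the stationary law, have entries at least $1/G$. This gives $m_b(x)\le Gm(x)$.

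Split a word of length $G^3$ into $G^2$ blocks of length $G$. Conditionally on the word, the states at block boundaries form an inhomogeneous Markov chain whose kernels do not depend on the initial law. Each kernel is proportional to $K(z,z')\gamma(z')$. Here $K(z,\cdot)$ is the law of the next boundary state given $z$ and the block, and $\gamma(z')$ is the probability of the remaining symbols from $z'$.

By A1, $1/G\le K\le1$ on every row that can occur. Each such row of the kernel therefore dominates $G^{-1}\gamma/\sum\gamma$, and the kernel contracts $\ell_1$ distance by a factor $1-1/G$. Finally, $(1-1/G)^{G^2}\le e^{-G}$.

*Part 2.* Run both trees on the same channel realization. If their outcomes agree before step $l$, then by A2 they disagree in that step with probability at most $G\sigma_l$.

*Part 3.* Let $V_\gamma(b)$ be the optimal reward with discount $\gamma<1$, defined for every initial law $b$. It satisfies the discounted Bellman equation. As a supremum of linear functions it is convex, so its maximum $\bar V$ is attained at a point mass.

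After $G$ slots from that point mass, every possible belief has entries at least $1/G$, and the reward collected is at most $G$. Hence
$$\sup\{V_\gamma(b'):\ b'\ge1/G\}\ge\bar V-G.$$
Given any law $b$, each such $b'$ can be written as $b/G+(1-1/G)b''$ for a law $b''$. Convexity then gives $V_\gamma(b)\ge\bar V-G^2$.

The functions $V_\gamma-\bar V$ are thus convex and uniformly bounded on the simplex, and so uniformly Lipschitz on $\{b\ge1/G\}$. Along some sequence $\gamma\uparrow1$, they converge uniformly there to a function $J$, and $(1-\gamma)\bar V$ converges to a number $\bar\mu$. The Bellman equation passes to the limit on $\mathcal B_m$, giving (2) with $\bar\mu$ in place of $\mu_m(w)$. The maximum is attained because the expression is continuous in $v$.

Summing this equation over $H$ slots shows that every policy earns at most $H\bar\mu+G^2$, while the maximizing rule earns at least $H\bar\mu-G^2$. Therefore $\bar\mu=\mu_m(w)$. ∎

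## Appendix B: Proof of Lemma 6

Let $|\cdot|$ denote the largest absolute entry of a matrix. Identity (1) gives $M^m_{xy}=M^m_x\Theta^mM^m_y$. For a word $y=y_1\cdots y_d$ on grid $k$, with $d\le L$, put
$$K_s=M^p_{y_{\le s}}\Theta^pM^m_{y_{>s}}\qquad(0\le s\le d).$$
Then
$$K_0-M^m_y=\big[M^p_\emptyset\Theta^pM^m_\emptyset-M^m_\emptyset\big]\Theta^mM^m_y,$$
$$K_s-K_{s-1}=M^p_{y_{<s}}\Theta^p\big[M^p_{y_s}\Theta^pM^m_\emptyset-M^m_{y_s}\big]\Theta^mM^m_{y_{>s}},$$
$$K_d-M^p_y=M^p_y\Theta^p\big[M^m_\emptyset-M^p_\emptyset\big].$$
Each bracket involves only pilot words and vanishes when $m=p$. Its entries are therefore $O_G(\delta_k)$, and
$$|M^m_y-M^p_y|\lesssim\delta_k\Big(|M^m_y|+|M^p_y|+\sum_{s=1}^d|M^p_{y_{<s}}|\,|M^m_{y_{>s}}|\Big).\tag{13}$$

Let $E$ be the maximum of $\sum_y\sup_{m\in\mathcal C}|M^m_y-M^p_y|$ over trees of depth at most $L$ on grid $k$. It is finite. On any such tree,
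$$\sum_y|M^p_y|\le\sum_h\sum_yp(hy)\le G,\qquad\sum_y\sup_m|M^m_y|\le G+E.$$
Take the supremum over $m$ in (13) and sum over the tree, summing first over the subtree that follows $y_{\le s}$. This gives $E\le G^c\delta_k(1+E)$.

If $G^c\delta_k>1/2$, then $1\lesssim\delta_k$ and both claims are trivial. Otherwise $E\lesssim\delta_k$, which gives the first claim. The second follows by summing
$$p(u)\,|m(\tau\mid u)-p(\tau\mid u)|\le|m(u\tau)-p(u\tau)|+|m(u)-p(u)|\le2|M^m_u-M^p_u|$$
over $u\in\mathcal T$, after taking the supremum over $m$ and $\tau$. ∎
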